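# PRIMAL-DUAL STATIONARITY IN HIGH-DIMENSIONAL NONCONVEX-CONCAVE MIN-MAX OPTIMIZATION TAKES $\widetilde\Theta(\varepsilon^{-5})$ STOCHASTIC GRADIENTS WITHOUT LOSS SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work determines, up to logarithmic factors, how many stochastic gradients are needed to make both the primal and the dual residual of a min-max problem smaller than $\varepsilon$. The risk is $L$-smooth, the initial gap is $\Delta$, and the gradient noise has variance at most $\sigma^2$. No bound is placed on the dimension or on the smoothness of the sample losses. For nonconvex-concave problems with a dual set of radius $D$, the answer for small $\varepsilon$ is $\widetilde\Theta(L^2D\Delta\sigma^2\varepsilon^{-5})$. For unconstrained nonconvex-strongly-concave problems whose condition number $\kappa$ exceeds an absolute constant, it is $\widetilde\Theta(\kappa L\Delta\sigma^2\varepsilon^{-4})$. The lower bounds hold for all randomized algorithms, with free communication and unlimited reuse of samples. A same-sample optimistic method attains both rates over left-stochastic networks.

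***Index Terms*—** Minimax optimization, game stationarity, lower bounds, optimistic algorithm, multi-agent learning.

## 1. INTRODUCTION

Adversarial training, robust learning and constrained learning lead to minimax problems that are nonconvex in the primal variable. Two kinds of guarantee are in use for them. A *primal* guarantee asks for a nearly stationary point of $P(x)=\max_yJ(x,y)$ or of its Moreau envelope. A *primal-dual* guarantee, also called game stationarity, asks for a pair $(x,y)$ at which both players have small gradients.

For a single agent, much is now known. With exact gradients and a nonconvex-concave risk, the optimal rates are $\varepsilon^{-3}$ for the Moreau criterion and $\varepsilon^{-5/2}$ for the primal-dual criterion [2–4]. With stochastic gradients, the Moreau criterion costs $\varepsilon^{-6}$ [5–7]. Under strong concavity, the stochastic lower bound $\kappa^{1/3}\varepsilon^{-4}$ of [8] has recently been sharpened to match the rate $\kappa\varepsilon^{-4}$ of [5]; see [9–11]. These stochastic lower bounds concern primal criteria.

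For *multi-agent* problems, Cai, Alghunaim and Sayed [1] argue for the primal-dual criterion. They also argue for assuming smoothness of the risk alone, rather than of the sample losses. They prove an $\mathcal O(\varepsilon^{-4})$ guarantee under a Polyak–Łojasiewicz (PL) condition in the dual variable. Their constants blow up as the PL constant tends to zero, so merely concave risks are not covered.

This raises the question of what their criterion costs under their noise model. To our knowledge, the best stochastic lower bound for it under concavity is the $\Omega(\varepsilon^{-4})$ inherited from minimization [12]. One obstacle is that noise can hide a dual gradient for a long time only if that gradient is much smaller than $\varepsilon$. The primal-dual criterion tolerates such a gradient, so an algorithm could ignore it and stop.

Our contributions, for small $\varepsilon$ and unrestricted dimension, are as follows: i) we prove that nonconvex-concave problems over a ball require $\widetilde\Omega(\varepsilon^{-5})$ stochastic gradients; ii) we prove that unconstrained strongly concave problems require $\widetilde\Omega(\kappa\varepsilon^{-4})$ once $\kappa$ exceeds an absolute constant, so the dependence on the condition number in [1] cannot be removed; iii) we obtain both bounds for arbitrary randomized algorithms that query and reuse differentiable sample losses; and iv) we match both bounds up to logarithms, using known tools. For concave risks, this completes the following table of optimal exponents.

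| Criterion | Exact gradients | Bounded variance |
|---|---|---|
| Moreau envelope | $\varepsilon^{-3}$ | $\varepsilon^{-6}$ |
| Primal-dual | $\varepsilon^{-5/2}$ | $\varepsilon^{-5}$ (this work) |

We borrow zero-chains and random rotations from [13], and rarely informative samples from [12]. Hiding progress in a dual gradient of size $\varepsilon/\sqrt\kappa$ is the mechanism of [9]. The new ingredient is a binary tree of detours. An algorithm that misses the hidden dual gradient keeps meeting a large primal gradient, which leads it through a depth-first traversal of the tree. The traversal is exponentially long in the depth of the tree, while only one path of dual coordinates has to be hidden at any time.

Section 2 describes the problem and the algorithm. Section 3 states the results and proves the upper bound. Section 4 proves the lower bound, and Section 5 concludes.

## 2. PROBLEM FORMULATION

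A network of $K$ agents seeks to solve

$$\min_{x\in\mathbb R^{M_1}}\max_{y\in\mathcal Y}J(x,y)=\sum_{k=1}^Kp_kJ_k(x,y),\qquad J_k(x,y)\triangleq\mathbb E\,Q_k(x,y;\boldsymbol\xi_k),\tag{1}$$

where $\mathcal Y\subseteq\mathbb R^{M_2}$ is closed and convex, and the positive weights $p_k$ sum to one. Let $N_{\mathcal Y}(y)$ be the normal cone, and define

$$\operatorname{res}(x,y)^2\triangleq\|\nabla_xJ(x,y)\|^2+\operatorname{dist}^2\big(\nabla_yJ(x,y),N_{\mathcal Y}(y)\big).\tag{2}$$

An output is *$\varepsilon$-stationary* if $\mathbb E\operatorname{res}^2\le\varepsilon^2$. For $\mathcal Y=\mathbb R^{M_2}$, this is criterion (13) of [1], up to a factor $\sqrt2$.

Each agent holds a sequence of independent samples, which are accessed only through calls. A *call* names an agent, the index of one of its samples, and a point. It returns $Q_k$ and $\nabla Q_k$ at that point. An *algorithm* chooses its calls and its output measurably from a random seed and all earlier replies in the network. A sample may be called any number of times.

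Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

### 2.1. Anchored Optimistic Learning

We treat two cases.

- **(S)** $\mathcal Y=\mathbb R^{M_2}$, and $J(x,\cdot)$ is $\nu$-strongly concave for every $x$. We put $J_\nu=J$.
- **(C)** $0\in\mathcal Y\subseteq\{y:\|y\|\le D\}$, and $J(x,\cdot)$ is concave for every $x$. We put $\nu=\varepsilon/D$ and $J_\nu=J-\frac\nu2\|y\|^2$.

In both cases $\kappa\triangleq L/\nu$, where $L$ is the smoothness constant. Thus $\kappa=LD/\varepsilon$ in case (C).

Write $w=(x,y)$. For an anchor $\bar x$, the function $J_\nu(x,y)+L\|x-\bar x\|^2$ has the descent-ascent field

$$\mathcal G(w)=\big(\nabla_xJ_\nu(w)+2L(x-\bar x),\ -\nabla_yJ_\nu(w)\big).$$

To estimate it, agent $k$ averages $\lceil Kp_k\rceil$ sample gradients, and the network forms the $p$-weighted mean. This takes at most $2K$ calls. If each sample gradient is unbiased with variance at most $\sigma^2$, then the estimate $\widehat{\mathcal G}$ is unbiased with variance at most $\sigma^2/K$.

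The mean can be computed exactly in $K-1$ combination steps [15]. Indeed, let $A$ be primitive and left-stochastic with $Ap=p$, and write its characteristic polynomial as $(t-1)q(t)$. Then $q(A^\top)/q(1)=\mathbb 1p^\top$.

> **Algorithm 1** Anchored Optimistic Learning
>
> **Epoch$(w_0,\bar x,\mu)$.** Set $w_{-1}=w_0$ and $I=\lceil26/(\mu\nu)\rceil$. For $i=0,\dots,I-1$, draw fresh samples, use them at both points, and set
> $$w_{i+1}=\Pi_{\mathbb R^{M_1}\times\mathcal Y}\Big(w_i-\mu\big(2\widehat{\mathcal G}(w_i)-\widehat{\mathcal G}(w_{i-1})\big)\Big).$$
> Return the average of $w_1,\dots,w_I$.
>
> 1. Set $\mu=\min\{1/(12L),K\varepsilon^2/(L\sigma^2)\}$, $T_0=\lceil L\Delta/\varepsilon^2\rceil$ and $w^0=0$.
> 2. For $t=0,\dots,T_0-1$, set $w^{t+1}=\text{Epoch}(w^t,x^t,\mu)$.
> 3. Draw $t$ uniformly from this range and set $w=w^{t+1}$. For $r=1,\dots,\lceil\log_2\kappa\rceil$, set $w\leftarrow\text{Epoch}(w,x^t,2^{-r}\mu)$.
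> 4. Let $\widehat g$ average $\lceil\sigma^2/(K\varepsilon^2)\rceil$ network estimates of $\nabla_yJ_\nu(w)$. Output $(x,\Pi_{\mathcal Y}(y+\widehat g/L))$.

The inner step is the same-sample update of [1], and we analyze it as in [14]. The proximal outer loop and the dual regularization follow [2, 5].

## 3. COMPLEXITY RESULTS

### 3.1. Assumptions

**Assumption 1.** *The risk $J$ falls under case (S) or case (C).* □

**Assumption 2.** *Each $\nabla J_k$ is $L$-Lipschitz in $(x,y)$.* □

**Remark 1.** *As in [1], no Lipschitz bound is imposed on $\nabla Q_k(\cdot;\xi)$, even in mean square.*

**Assumption 3.** *The function $P(x)=\max_{y\in\mathcal Y}J(x,y)$ satisfies $P(0)-\inf P\le\Delta$ and $P(0)-J(0,0)\le\Delta$.* □

**Assumption 4.** *The combination matrix $A$ is primitive and left-stochastic, has Perron vector $p$, and is known to the agents.* □

**Assumption 5.** *The samples are independent. For every $w$, $\mathbb E\nabla Q_k(w;\boldsymbol\xi_k)=\nabla J_k(w)$ and $\mathbb E\|\nabla Q_k(w;\boldsymbol\xi_k)-\nabla J_k(w)\|^2\le\sigma^2$, where $\sigma>0$.* □

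### 3.2. Main Results

Let $\|w\|_*^2=L\|x\|^2+\nu\|y\|^2$. Let $w_+$ be the saddle point of $J_\nu(x,y)+L\|x-\bar x\|^2$. It exists and is unique, because this function is $L$-strongly convex in $x$ and $\nu$-strongly concave in $y$.

**Lemma 1.** *Under Assumptions 1–5, if $\kappa\ge1$ and $\mu\le1/(12L)$, the output $w$ of an epoch satisfies*

$$\mathbb E\|w-w_+\|_*^2\le\tfrac1{52}\|w_0-w_+\|_*^2+9\mu\sigma^2/K.$$

*Proof.* The field $\mathcal G$ is $3L$-Lipschitz, and $\langle\mathcal G(w),w-w_+\rangle\ge\|w-w_+\|_*^2$ for feasible $w$. Put $u_i=w_i-w_+$, $\delta_i=\|w_i-w_{i-1}\|$ and $\mathcal G_i=\mathcal G(w_i)$. The update direction is $2\mathcal G_i-\mathcal G_{i-1}+n_i$, where $n_i$ has conditional mean zero and second moment at most $9\sigma^2/K$. The projection gives

$$\|u_{i+1}\|^2\le\|u_i\|^2-\delta_{i+1}^2-2\mu\langle2\mathcal G_i-\mathcal G_{i-1}+n_i,u_{i+1}\rangle.$$

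Define $\Psi_i=\|u_i\|^2-2\mu\langle\mathcal G_i-\mathcal G_{i-1},u_i\rangle+\delta_i^2/4\ge0$. We have $6\mu L\delta_i\delta_{i+1}\le(\delta_i^2+\delta_{i+1}^2)/4$ and $2\mu\|n_i\|\delta_{i+1}\le\delta_{i+1}^2/2+2\mu^2\|n_i\|^2$. Hence

$$\mathbb E\Psi_{i+1}\le\mathbb E\Psi_i-2\mu\,\mathbb E\|u_{i+1}\|_*^2+18\mu^2\sigma^2/K.$$

Sum over $i$, use $\Psi_0\le\|u_0\|_*^2/\nu$, and apply Jensen's inequality. □

**Theorem 1.** *Under Assumptions 1–5, suppose that $\kappa\ge1$ and $L\Delta\ge\kappa\varepsilon^2$. Algorithm 1, run with accuracy $c\varepsilon$, returns an $\varepsilon$-stationary point. Its total number of calls is at most*

$$C\,\frac{\kappa L\Delta}{\varepsilon^2}\Big(K+\frac{\sigma^2}{\varepsilon^2}\Big).\tag{3}$$

*Proof.* It suffices to show that a run with accuracy $\varepsilon$ gives $\mathbb E\operatorname{res}^2\le C\varepsilon^2$. Let $P_\nu=\max_yJ_\nu$. In case (C) we have $\nu D^2=\kappa\varepsilon^2/L\le\Delta$. Thus $P_\nu(0)-\inf P_\nu\le2\Delta$ in both cases.

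Let $w_+^t$ be the saddle point for the anchor $x^t$. Put $e_t=\|w^{t+1}-w_+^t\|_*$ and $m_t=\sqrt L\|x^t-x_+^t\|$. The envelope $\widetilde P(\bar x)=\min_x\{P_\nu(x)+L\|x-\bar x\|^2\}$ satisfies

$$\widetilde P(x^{t+1})\le\widetilde P(x^t)-m_t^2+e_t^2.$$

Adding the variational inequalities for two consecutive anchors gives $\|w_+^{t+1}-w_+^t\|_*\le2\sqrt L\|x^{t+1}-x^t\|$. Therefore $\|w^{t+1}-w_+^{t+1}\|_*\le3e_t+2m_t$. Write $\mathcal E=\sum_t\mathbb Ee_t^2$ and $\mathcal M=\sum_t\mathbb Em_t^2$. Telescoping and Lemma 1 give

$$\mathcal M\le2\Delta+\mathcal E,\qquad \mathcal E\le\tfrac1{52}\big(\|w_+^0\|_*^2+18\mathcal E+8\mathcal M\big)+9T_0\varepsilon^2/L.$$

We have $L\|x_+^0\|^2\le2\Delta$ and $J_\nu(0,y_+^0)\ge\widetilde P(0)\ge P_\nu(0)-2\Delta$. So both $y_+^0$ and $0$ maximize $J_\nu(0,\cdot)$ to within $2\Delta$, and strong concavity gives $\|w_+^0\|_*^2\le C\Delta$. It follows that $\mathbb E(e_t^2+m_t^2)\le C\varepsilon^2/L$ for the random index $t$.

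By Lemma 1 and induction, epoch $r$ of step 3 leaves $\mathbb E\|w-w_+^t\|_*^2\le C2^{-r}\varepsilon^2/L$. At the end of that step, $L^2\mathbb E\|w-w_+^t\|^2\le C\varepsilon^2$.

Let $\widehat y$ be the dual output. Since $y_+^t=\Pi_{\mathcal Y}(y_+^t+\nabla_yJ_\nu(w_+^t)/L)$, nonexpansiveness gives $L^2\mathbb E\|\widehat y-y_+^t\|^2\le C\varepsilon^2$. Moreover,

$$\widehat g-L(\widehat y-y)\in N_{\mathcal Y}(\widehat y),\qquad\|\nabla_xJ(w_+^t)\|=2\sqrt L\,m_t,$$

and $\|\nabla J-\nabla J_\nu\|\le\varepsilon$ on the feasible set. Smoothness now gives $\mathbb E\operatorname{res}^2\le C\varepsilon^2$.

Steps 2 and 3 use at most $C(T_0+\kappa)/(\mu\nu)$ iterations, each of at most $4K$ calls. Step 4 costs less. Since $\kappa\le T_0$, this proves (3). □

The main result is that (3) cannot be substantially improved when the noise term dominates.

**Theorem 2.** *Let $B=\lceil\log_2(\kappa\sigma^2/\varepsilon^2)\rceil$. Suppose that*

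$$\sigma\ge\varepsilon,\qquad L\Delta\ge CB^4\kappa\varepsilon^2,\qquad \kappa\ge C\ \text{ in case (S)},\qquad\kappa\ge CB^3\ \text{ in case (C)}.\tag{4}$$

*There is a dimension $M_1=M_2$, polynomial in $\kappa$, $\sigma/\varepsilon$ and $L\Delta/\varepsilon^2$, with the following property. For every network satisfying Assumption 4 and every algorithm making at most*

$$c\,\frac{\kappa L\Delta\sigma^2}{B^{11}\varepsilon^4}\tag{5}$$

*calls, there is a problem satisfying Assumptions 1–5 on which the primal output $\widehat x$ obeys*

$$\mathbb P\Big(\inf_{y\in\mathcal Y}\operatorname{res}(\widehat x,y)\ge2\varepsilon\Big)\ge\frac12.$$

*In particular, the output is not $\varepsilon$-stationary. In this problem all agents have the same loss and sample distribution, and in case (C) the set $\mathcal Y$ is the ball of radius $D$.*

**Corollary 1.** *Fix $L,\Delta,\sigma,K$, and fix either $D$ or $\nu\le L/C$. Under Assumptions 1–5 and for all sufficiently small $\varepsilon$, the optimal worst-case number of calls over all dimensions is*

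$$\widetilde\Theta\Big(\frac{L^2D\Delta\sigma^2}{\varepsilon^5}\Big)\ \text{ in case (C)},\qquad\widetilde\Theta\Big(\frac{L^2\Delta\sigma^2}{\nu\varepsilon^4}\Big)\ \text{ in case (S)}.$$

*Proof.* For small $\varepsilon$, both (4) and $\sigma^2\ge K\varepsilon^2$ hold. Compare (3) with (5). □

**Remark 2.** *Strong concavity implies the PL condition, and identical agents have no gradient disagreement. The problems in case (S) therefore lie in the class studied in [1].*

## 4. THE HARD INSTANCE

### 4.1. Construction

Fix integers $T,B\ge1$ and a number $R\ge1$.

**The tree.** Start with *spine* nodes $o_1,\dots,o_T$, where $o_{j+1}$ is the 1-child of $o_j$. The 0-child of $o_j$ is the root of a complete binary tree with $B$ levels. That tree and $o_j$ form *stage* $j$. There are $n=T2^B$ nodes in all. We write $u0$ and $u1$ for the children of $u$. If $u$ is not a leaf, $\operatorname{last}(u)$ denotes the leaf $u01\cdots1$. Each leaf equals $\operatorname{last}(u)$ for exactly one $u$.

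Node $u$ has primal coordinates $s_u,z_u$ and a dual coordinate $\eta_u$. Informally, raising $s_u$ opens the node and raising $z_u$ closes it. An open node can be closed quickly through $\eta_u$, or slowly by traversing its 0-subtree.

**Profiles.** Fix four $C^\infty$ functions on $\mathbb R$:

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.
- $\omega$ is odd, with $0\le\omega'\le1$, $\omega'=1$ on $[-5,5]$, and $\omega'=0$ outside $[-7,7]$.
- $\Phi$ vanishes at $-\infty$, with $0\le\Phi'\le1$, $\Phi'=1$ on $[-8,3]$, and $\Phi'=0$ outside $[-9,4]$.
- $\theta$ is nonincreasing, with $\theta=3$ on $(-\infty,1]$, $\theta'\le-1$ on $[\frac32,2]$, $\theta(4)=1$, and $\theta=0$ on $[5,\infty)$.

Then $|\omega|\le7$ and $0\le\Phi\le13$. Put $\Omega(t)=\int_0^t\omega$ and $Z(t)=t^2/2-\Omega(t)\ge0$. The derivative $Z'$ vanishes on $[-5,5]$ and satisfies $tZ'(t)\ge0$. Moreover,

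$$Z'-\Phi'\le-1\ \text{ on }(-\infty,3],\qquad c_0\triangleq\inf_t\Big(\frac{|Z'(t)|}7+\frac{\omega'(t)}{14}\Big)>0.\tag{6}$$

The infimum is positive because $\omega'=1$ wherever $Z'=0$, and $|Z'(t)|\to\infty$ as $|t|\to\infty$.

**Signals.** Define

$$a_u=\psi(s_u-1),\qquad d_u=a_u\psi(z_u),\qquad v_u=\psi(s_u-2)\big(1-\psi(z_u-1)\big),$$

$$V=\sum_uv_u,\qquad\lambda=1-\psi(V/R^2-1).$$

The signals $a_u$, $d_u$ and $v_u$ indicate that $u$ is active, done and waiting, respectively. The factor $\lambda$ switches the detours off when too many nodes are waiting. The triggers $t_u$ and return signals $\rho_u$ are

$$t_{o_1}=1,\qquad t_{u1}=d_u,\qquad t_{u0}=\lambda v_u,\qquad\rho_u=\begin{cases}1&\text{if $u$ is a leaf},\\ d_{\operatorname{last}(u)}&\text{otherwise}.\end{cases}$$

Let $W_u=0$ on the spine and $W_u=26B$ elsewhere. Set

$$f(s,z)=\sum_u\Big[W_u(1-t_u)a_u-t_u\Phi(s_u)-\rho_ua_u\Phi(z_u)\Big],\tag{7}$$

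$$F(s,z,\eta)=f(s,z)+\sum_u\Big[Z(s_u)+Z(z_u)+k_u\omega(\eta_u)-\frac{bM}2\eta_u^2\Big],\tag{8}$$

where

$$k_u=M\psi(s_u)\theta(z_u)-\frac{\omega(z_u)}{14},\qquad M=C_1B.$$

The absolute constant $b\ge2$ is chosen first, as specified in Section 4.4. The absolute constant $C_1\ge4$ is then taken large enough.

Write $f=f_0+g$, where $f_0$ is (7) with every $t_{u0}$ replaced by zero. Thus

$$g=-\lambda G,\qquad G=\sum_{u\text{ not a leaf}}v_u\big(26B\,a_{u0}+\Phi(s_{u0})\big).$$

**Lemma 2.** *We have $f\ge-26T-78BR^2$, $\|\nabla^2f\|\le CB$ and $\|\nabla g\|\le CBR$. Every first partial derivative of $f_0$ and of $g$ is at most $CB$ in absolute value. The constants do not depend on $b$ or $C_1$.*

*Proof.* Each term of $f_0$ involves boundedly many coordinates, and each coordinate occurs in boundedly many terms. This gives the derivative bounds for $f_0$.

The function $g$ vanishes where $V\ge2R^2$, so suppose that $V\le2R^2$. Since $v_u$ is nonnegative with bounded Hessian, $\|\nabla v_u\|^2\le Cv_u$. Consequently,

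$$0\le G\le78BR^2,\qquad\|\nabla G\|\le CBR,\qquad\|\nabla^2G\|\le CB,$$

$$\|\nabla\lambda\|\le C/R,\qquad\|\nabla^2\lambda\|\le C/R^2.$$

Each partial derivative of $G$ is $\mathcal O(B)$, and each one of $\lambda$ is $\mathcal O(R^{-2})$. The bounds for $g$ follow from the product rule.

It remains to bound $f_0$ below. Each spine node contributes at least $-26$. The other nodes split into chains $u0,u01,\dots,\operatorname{last}(u)$ of length at most $B$. In $f_0$, the first trigger of a chain is zero, and each later trigger is at most the preceding signal $a$. Let $\Sigma$ be the sum of $(1-t)a$ over the chain. Since $a\le t+(1-t)a$, every $a$ and every $t$ in the chain is at most $\Sigma$. The chain therefore contributes at least $26B\Sigma-2\cdot13B\Sigma=0$. □

### 4.2. Location of the Stationary Points

In the next lemma, $\alpha$ is the multiplier of a ball constraint on the dual variable.

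**Lemma 3.** *Let $\delta_0=c_1/B$, where $c_1$ is a sufficiently small absolute constant. Suppose that, for some $\alpha\ge0$,*

$$\|\nabla_{s,z}F\|\le\delta_0,\qquad\|\nabla_\eta F-\alpha\eta\|\le R.$$

*Then $\|\eta\|\le C_2BR$ for an absolute constant $C_2$. If $\alpha=0$, then also $z_{o_T}\ge1$.*

*Proof.* The entries of $r=\nabla_\eta F-\alpha\eta$ are $r_u=k_u\omega'(\eta_u)-(bM+\alpha)\eta_u$, and $|k_u|\le4M$. Also,

$$\partial_{z_u}F=\partial_{z_u}f_0+\partial_{z_u}g+h_u,\qquad h_u=Z'(z_u)-\Big(M\psi(s_u)|\theta'(z_u)|+\frac{\omega'(z_u)}{14}\Big)\omega(\eta_u).$$

The definitions and (6) give four facts:

- **(a)** If $\eta_u>0$ and $z_u\le5$, then $h_u\le-c_0\omega(\eta_u)$.
- **(b)** If $\eta_u<0$ and $z_u\ge0$, then $h_u\ge c_0|\omega(\eta_u)|$.
- **(c)** We always have $\partial_{z_u}f_0\le0$. It is zero outside the region $\{s_u>\frac32,\ z_u<4\}$, and inside that region $k_u\ge M/2$.
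- **(d)** We have $\partial_{z_u}g=0$ unless $s_u>\frac52$ and $\frac32<z_u<2$.

*Step 1: the dual variable is bounded.* If $|\eta_u|\ge5$ or $k_u\eta_u\le0$, then $|r_u|\ge M|\eta_u|$. Otherwise $\omega(\eta_u)=\eta_u$, and $k_u$ and $\eta_u$ have the same strict sign. If both are positive, then $z_u<5$, and we use (a) and (c). If both are negative, then $z_u>0$ and $\partial_{z_u}f_0=0$, and we use (b). Either way,

$$c_0|\eta_u|\le|\partial_{z_u}F|+|\partial_{z_u}g|.$$

By Lemma 2, $\|\eta\|\le R/M+(\delta_0+CBR)/c_0\le C_2BR$. From now on, let $\alpha=0$.

*Step 2: the detours are switched on.* Suppose that $v_u>0$. Then $s_u>\frac52$, $z_u<2$ and $k_u\ge M/2$. We claim that $\eta_u\le1/(4b)$. Otherwise $\omega(\eta_u)\ge1/(4b)$, and one of the following holds:

- If $z_u\le\frac32$, then (a), (c) and (d) give $\partial_{z_u}F\le-c_0/(4b)$.
- If $\frac32<z_u<2$, then $|\theta'(z_u)|\ge1$. Hence $\partial_{z_u}F\le CB-M/(4b)\le-1$, by the choice of $C_1$.

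Both contradict the hypothesis when $c_1$ is small, which proves the claim.

For $-5\le\eta_u\le1/(4b)$, we have $r_u=k_u-bM\eta_u\ge M/4\ge1$. For $\eta_u<-5$, we have $r_u\ge5bM\ge1$. Since $\|r\|\le R$, at most $R^2$ nodes have $v_u>0$. Thus $V\le R^2$, and $\lambda=1$ in a neighborhood of the point.

*Step 3: if $t_u=1$, then $s_u\ge3$.* The term $W_u(1-t_u)a_u$ has zero derivative in $s_u$. Apart from $-t_u\Phi(s_u)$, every other occurrence of $s_u$ in $f$ is through a nondecreasing signal with a nonpositive coefficient. If $s_u<3$, then (6) gives

$$\partial_{s_u}F\le-1+M\psi'(s_u)\theta(z_u)\omega(\eta_u).$$

The last term is positive only if $s_u<1$, $z_u<5$ and $\eta_u>0$. In that case $\partial_{z_u}F=h_u$, so (a) gives $\omega(\eta_u)\le\delta_0/c_0$. Hence $\partial_{s_u}F\le-1+CM\delta_0/c_0\le-\frac12$ for small $c_1$. This is a contradiction.

*Step 4: if $t_u=\rho_u=1$, then $z_u\ge1$.* Step 3 gives $a_u=1$. If $z_u<1$, then $\theta'(z_u)=0$ and $\partial_{z_u}g=0$. Therefore

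$$\partial_{z_u}F\le-\Phi'(z_u)+Z'(z_u)+\tfrac7{14}\le-\tfrac12,$$

which is again a contradiction.

*Step 5: if $t_u=1$, then $z_u\ge1$, and hence $d_u=1$.* We use induction on the height of $u$ within its stage. For a leaf, this is Step 4. Otherwise, suppose that $z_u<1$. Steps 2 and 3 give $t_{u0}=v_u=1$. Apply the induction hypothesis successively to $u0,u01,\dots,\operatorname{last}(u)$. This gives $\rho_u=d_{\operatorname{last}(u)}=1$, contradicting Step 4.

Finally, $t_{o_1}=1$. Applying Step 5 along the spine gives $z_{o_T}\ge1$. □

### 4.3. The Sample Losses

Order the coordinates by the recursive list

$$\operatorname{list}(u)=s_u,\ \operatorname{list}(u0),\ (z_u,\eta_u),\ \operatorname{list}(u1),$$

starting at $o_1$ and omitting absent children. The pair $(z_u,\eta_u)$ occupies one *position*. Each stage occupies $2^{B+1}$ consecutive positions, and $z_{o_T}$ is in the last position.

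Let $\tau=c/(Rn^2)$, with $c$ small. For a scalar or a pair $w$, put $\zeta(w)=\psi(\|w\|^2/(4\tau^2))$. Define

$$H=f+\sum_u\Big[M\psi(s_u)\theta(z_u)\omega(\eta_u)-\zeta(s_u)\Omega(s_u)-\zeta(z_u,\eta_u)\Big(\Omega(z_u)+\frac{\omega(z_u)\omega(\eta_u)}{14}\Big)\Big],$$

and let $\widehat F=H+\frac12\|(s,z)\|^2-\frac{bM}2\|\eta\|^2$. Then

$$\widehat F-F=\sum_u\Big[(1-\zeta(s_u))\frac{s_u^2}2+(1-\zeta(z_u,\eta_u))\Big(\frac{z_u^2}2+\frac{z_u\eta_u}{14}\Big)\Big].$$

Each summand has gradient $\mathcal O(\tau)$ and Hessian $\mathcal O(1)$. Since $n\ge B$, we obtain

$$\|\nabla(\widehat F-F)\|\le\delta_0/2,\qquad\|\nabla^2H\|\le CB,\qquad\|\nabla H\|\le\Gamma\triangleq CB\sqrt n,\qquad\widehat F(s,z,0)\ge f(s,z).\tag{9}$$

Let $\chi_u=\prod_{u'}(1-\psi(2s_{u'}))$, where the product is over all $u'$ for which $s_{u'}$ comes after $(z_u,\eta_u)$. A sample $\xi=(\xi_1,\dots,\xi_T)$ consists of independent Bernoulli variables of mean $\pi$. Set

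$$E_j=M\sum_{u\text{ in stage }j}\chi_u\,\psi(s_u)\theta(z_u)\big(1-\zeta(\eta_u)\big)\eta_u,\qquad H_\xi=H+\sum_{j=1}^T\Big(\frac{\xi_j}\pi-1\Big)E_j.\tag{10}$$

Thus $H_\xi$ is $C^\infty$ and $\mathbb EH_\xi=H$.

**Lemma 4.** *(i) At every point,*

$$\sum_j\big(|E_j|+\|\nabla_{s,z}E_j\|\big)\le CB/R,\qquad\sum_j\|\nabla_\eta E_j\|^2\le CB^3.$$

*(ii) Let position $i+1$ lie in stage $j$. Put $i^+=i+1$ if $\xi_j=0$, and let $i^+$ be the last position of stage $j$ if $\xi_j=1$. Consider the open set on which every coordinate after position $i$ has absolute value less than $\tau$. On this set, $H_\xi$ depends neither on the coordinates after position $i^+$ nor on $\xi_{j+1},\dots,\xi_T$.*

*Proof.* (i) The factor $(1-\zeta(\eta_u))\eta_u$ is at most $2\tau$ in absolute value, and its derivative is bounded by an absolute constant. The first sum is therefore at most $CMn^2\tau\le CB/R$.

For the second sum, suppose that $\chi_u\psi(s_u)$ and $\chi_{u'}\psi(s_{u'})$ are both nonzero, with $u\ne u'$. Then $s_u,s_{u'}>\frac12$, so neither of these coordinates comes after the other node's pair. Hence one node lies in the 0-subtree of the other. All such nodes lie on one path within one stage, so there are at most $B+1$ of them. Each contributes at most $CM^2$.

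(ii) Call the coordinates after position $i$ *small*. The signals $a,d,v,\lambda$ and the factors $\chi_u$ do not depend on small coordinates.

In the list, $s_{u0}$ directly follows $s_u$, and $s_{u1}$ directly follows the pair of $u$. The pair of $u$ directly follows $s_u$ if $u$ is a leaf. Otherwise it directly follows the pair of $\operatorname{last}(u)$. So the coefficient of $\Phi(s_u)$ or $\Phi(z_u)$ in (7) vanishes whenever the preceding position is small. Thus $f$ depends only on positions up to $i+1$.

The terms of $H$ containing $\zeta$ vanish at small positions. It remains to consider $M\psi(s_u)\theta(z_u)\omega(\eta_u)$, together with the corresponding term of (10).

- If the pair of $u$ is at a position at most $i$, these terms depend on no small coordinate and on no bit after $\xi_j$.
- If $s_u$ is small, they vanish.
- In the remaining case, $u$ lies in stage $j$, $\chi_u=1$ and $\zeta(\eta_u)=0$. The terms add up to $3M\psi(s_u)\eta_u\xi_j/\pi$. This is zero if $\xi_j=0$, and involves only stage $j$ otherwise. □

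### 4.4. Proof of Theorem 2

**Rotation and cutoff.** Let $U_1\in\mathbb R^{n_0\times2n}$ and $U_2\in\mathbb R^{n_0\times n}$ have orthonormal columns. For $x,q\in\mathbb R^{n_0}$, put $(s,z)=U_1^\top x$ and $\eta=U_2^\top q$. Define

$$\mathcal F_\xi(x,q)=\frac12\|x\|^2-\frac{bM}2\|q\|^2+\beta\,H_\xi(s,z,\eta),\qquad\beta=1-\psi\Big(\frac{\|x\|^2+\|q\|^2}{2S^2}\Big),$$

and let $\mathcal F=\mathbb E\mathcal F_\xi$. The radius $S$ is a large constant multiple of $\Gamma+R$.

On the support of $\beta$ we have $|H|\le C\Gamma S$. Hence $\|\nabla(\beta H)\|\le C\Gamma$, with $C$ independent of $S$. The Hessian of $\beta H$ differs from $\beta\nabla^2H$ by at most $C\Gamma/S\le1$. Thus $\mathcal F$ is $C_3B$-smooth for an absolute constant $C_3$.

The matrix $\nabla^2_{\eta\eta}H$ is diagonal. Its entries are at most $C'M$ in absolute value, where $C'$ depends only on the profiles. We take $b=2C'+2$, which makes $\mathcal F$ strongly concave in $q$ with modulus $bM/2$.

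Since $H(0,0,\eta)=-\Phi(0)$, the maximizer of $\mathcal F(0,\cdot)$ is $q=0$, and $\mathcal F(0,0)\le0$. By (9) and Lemma 2,

$$\mathcal F(x,0)\ge\beta\widehat F(s,z,0)\ge-26T-78BR^2.\tag{11}$$

**Scaling.** Take $B$ as in the theorem, and give every agent the loss

$$Q(x,y;\xi)=\ell\Lambda^2\,\mathcal F_\xi\Big(\frac x\Lambda,\frac y{R\Lambda}\Big),\qquad\ell=\frac L{C_3B},\qquad\Lambda=\frac{4\varepsilon}{\ell\delta_0}.$$

Up to absolute constants, $\ell\Lambda\asymp B\varepsilon$, $\Lambda\asymp B^2\varepsilon/L$ and $\ell\Lambda^2\asymp B^3\varepsilon^2/L$. Choose

$$R^2=\begin{cases}\kappa/C_4&\text{in case (S)},\\ \kappa/(C_4B^3)&\text{in case (C)},\end{cases}\qquad\pi=\frac{C_5B^5\varepsilon^2}{R^2\sigma^2},\qquad T=\Big\lfloor\frac{cL\Delta}{B^3\varepsilon^2}\Big\rfloor,$$

where $C_4$ and $C_5$ are large. By (4), we have $R,T\ge1$. Since $2^{B-1}<\kappa\sigma^2/\varepsilon^2\le2^B$ and $B$ exceeds a large constant, we also have $8\le1/\pi\le2^B$.

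The risk $J=\mathbb EQ$ is $L$-smooth. Its concavity modulus is at least $\ell bM/(2R^2)\ge cL/R^2$, which is at least $\nu$ when $C_4$ is large. By (11) and (4),

$$P(0)=J(0,0),\qquad P(0)-\inf P\le\frac{CB^3\varepsilon^2}L(T+B\kappa)\le\Delta.$$

The bits are independent, and $y$-derivatives carry a factor $1/R$. Lemma 4(i) therefore bounds the gradient variance by $C(\ell\Lambda)^2B^3/(\pi R^2)$, which is at most $\sigma^2$ when $C_5$ is large. Thus Assumptions 1–5 hold.

**Stationary points.** In the rest of the proof, $(x,q)$ denotes the scaled point. Suppose that the residual (2) is less than $2\varepsilon$. Then

$$\|\nabla_x\mathcal F\|<\delta_0/2,\qquad\|\nabla_q\mathcal F-\alpha q\|<\delta_0R/2$$

for some $\alpha\ge0$. Here $\alpha=0$ unless we are in case (C) and the dual point is on the boundary of the ball.

Since $\|\nabla(\beta H)\|\le C\Gamma$, these inequalities force $\|(x,q)\|<S$. So $\beta=1$ near the point. Multiply the two residual vectors by $U_1^\top$ and $U_2^\top$, and use (9). The hypotheses of Lemma 3 follow.

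The component $q_\perp$ of $q$ orthogonal to the columns of $U_2$ satisfies $(bM+\alpha)\|q_\perp\|\le R$. Therefore $\|q\|\le(C_2B+1)R$. In case (C), the scaled ball has radius

$$\frac D{R\Lambda}\ge\frac{c\kappa}{B^2R}=cC_4BR.$$

For large $C_4$, the point is interior. Thus $\alpha=0$ in both cases, and Lemma 3 gives

$$\operatorname{res}<2\varepsilon\quad\Longrightarrow\quad\|x\|<S\ \text{ and }\ z_{o_T}\ge1.\tag{12}$$

The conclusion involves only the primal point.

**An auxiliary run.** Draw $U_1$ and $U_2$ independently and uniformly. Let $m=\lfloor1/(8\pi)\rfloor$, and consider an algorithm that makes at most $N=Tm/2$ calls.

We run it against a modified oracle that keeps a counter $i$, initially zero. At each call, let $j$ be the stage of position $i+1$. The oracle inspects the bit $\xi_j$ of the requested sample and advances the counter to $i^+$, as defined in Lemma 4(ii). It answers using the formula for $Q$, with two replacements: the columns of $U_1,U_2$ after position $i^+$ are set to zero, and so are the bits after $\xi_j$. If the counter reaches the last position, the oracle answers truthfully from then on.

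Call a stage *short* if it is completed within $m$ calls of its start. Since $m<2^{B+1}$, one of those calls must inspect a bit equal to one. No bit of stage $j$ is used before that stage starts. Each inspected bit is thus either a previously seen zero or a fresh Bernoulli variable. A stage is therefore short with probability at most $m\pi\le1/8$.

Completing all stages in $N$ calls requires at least $T/2$ short stages. By Markov's inequality, this has probability at most $1/4$.

**Comparison with the true run.** Condition on the seed, the bits, and the history of the auxiliary run, including all columns up to the current counter. Each remaining column is uniform on the unit sphere of a subspace of dimension at least $n_0-2n$. Its inner product with a chosen vector of norm at most $\sqrt2S$ therefore has second moment at most $2S^2/(n_0-2n)$.

Call the run *bad* if some query of norm at most $\sqrt2S$ has a coordinate after the current counter of absolute value at least $\tau$. We count the primal output, paired with $q=0$, as one more query. Markov's inequality and a union bound give

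$$\mathbb P(\text{bad})\le\frac{6n(N+1)S^2}{(n_0-2n)\tau^2}\le\frac14$$

for a dimension $n_0$ that is polynomial in $\kappa$, $\sigma/\varepsilon$ and $L\Delta/\varepsilon^2$.

Suppose that the run is not bad. Lemma 4(ii) shows that the modified and true oracles agree on every query of norm at most $\sqrt2S$. They agree on all other queries because $\beta$ vanishes there. So the two runs coincide.

With probability at least $1/2$, the auxiliary run is not bad and its counter has not reached the last position. The true output then has $\|x\|>S$ or $|z_{o_T}|<\tau$. By (12), no dual point gives it a residual below $2\varepsilon$. Averaging over $U_1,U_2$ yields a fixed pair for which this has probability at least $1/2$. Finally,

$$N\ge\frac T{32\pi}\ge c\,\frac{R^2L\Delta\sigma^2}{B^8\varepsilon^4}\ge c\,\frac{\kappa L\Delta\sigma^2}{B^{11}\varepsilon^4}.$$

This proves Theorem 2. □

## 5. CONCLUSION

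We studied primal-dual stationarity under bounded gradient variance when only the risk is assumed sm.ooth. For small $\varepsilon$ and unrestricted dimension, the optimal number of gradient calls is $\widetilde\Theta(\varepsilon^{-5})$ for concave risks over a bounded dual set. It is $\widetilde\Theta(\kappa\varepsilon^{-4})$ for unconstrained strongly concave risks with $\kappa$ above an absolute constant. Cooperation can divide this work among the agents, but neither cooperation nor sample reuse reduces the worst-case total by more than logarithmic factors.

We have not determined the logarithmic factors, the communication cost, or the rates in fixed dimension. Our hard losses have very large smoothness constants, so the lower bounds do not cover methods that assume uniformly smooth losses. The bound in case (S) applies to the larger PL class, but we do not claim that it is tight there.

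## 6. REFERENCES

[1] H. Cai, S. A. Alghunaim, and A. H. Sayed, "Diffusion optimistic learning for min-max optimization," in *Proc. IEEE ICASSP*, 2024. Extended version: *arXiv:2401.14585*.

[2] T. Lin, C. Jin, and M. I. Jordan, "Near-optimal algorithms for minimax optimization," in *Conference on Learning Theory*, 2020.

[3] S. Pan, T. Zheng, and J. Li, "Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization," *arXiv:2609.14235*, 2026.

[4] M. Zhang, Z. Xu, and A. M.-C. So, "A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization," *arXiv:2609.17973*, 2026.

[5] X. Zhang, N. S. Aybat, and M. Gürbüzbalaban, "SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems," in *Advances in Neural Information Processing Systems*, 2022.

[6] Q. Wu, Z. Gu, and J. Yang, "Lower bounds for nonconvex-concave minimax optimization," *arXiv:2609.14233*, 2026.

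[7] J. Song and Z. Xu, "Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex–concave minimax optimization," *arXiv:2610.01662*, 2026.

[8] H. Li, Y. Tian, J. Zhang, and A. Jadbabaie, "Complexity lower bounds for nonconvex-strongly-concave min-max optimization," *arXiv:2104.08708*, 2021.

[9] Q. Zhou, "Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization," *arXiv:2609.30877*, 2026.

[10] S. Zhang, Q. Wu, and J. Yang, "Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization," *arXiv:2609.35206*, 2026.

[11] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, "Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization," *arXiv:2610.00229*, 2026.

[12] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, 2023.

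[13] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, 2020.

[14] Y. Malitsky and M. K. Tam, "A forward-backward splitting method for monotone inclusions without cocoercivity," *SIAM Journal on Optimization*, 2020.

[15] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," in *Proc. American Control Conference*, 2007.
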